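# The logarithmic cost of resisting class splits in Bayes covariant classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-class classification; Combining binary classifiers; Bayes covariance; Independence of clones; Lower bounds

## Abstract

The Bayes covariant method of Šuch and Barreda combines pairwise classifiers in a way that commutes with changes of class priors. It amplifies errors in the pairwise log-odds by a factor of at most 2. However, splitting classes into indistinguishable subclasses can move its output log-odds by almost the full inconsistency $\Delta$ of the input. We determine how far this can be improved. Fix $0<\delta<1$, and consider Bayes covariant methods that treat class labels symmetrically and whose output moves by at most $\delta\Delta$ under splitting. We prove that their least worst-case error amplification on up to $K$ classes is $\Theta(\log K)$, with constants depending on $\delta$. We also construct a symmetric Bayes covariant method that respects splitting exactly. On uniformly bounded log-odds, its output error tends to zero when the input error is $o(1/\log K)$, and no such method achieves this under a weaker condition.

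## 1. Introduction

Many multi-class classifiers are assembled from binary ones. In the all-vs-all approach, a classifier is trained for each pair of classes, and a combining method turns their outputs into one posterior distribution [1–3]. The pairwise outputs usually contradict each other to some extent, so the choice of combining method matters.

Šuch and Barreda [4] proposed to guide this choice by a property of true posteriors. They call a method *Bayes covariant* if it commutes with reweighting of the class priors, and they constructed such a method for any number of classes. We refer to it as SB.

Reweighting is only one way to redistribute prior mass. A designer can also divide a class into subclasses, and the granularity of labels is often a matter of convention. For instance, the phone labels of the TIMIT corpus are routinely folded into 39 classes [5]. If the features carry no information that separates the subclasses, then Bayes' theorem divides the posterior of the old class among them and changes nothing else.

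This suggests three requirements for a combining method:

- it should commute with changes of priors;
- it should be insensitive to the splitting of classes;
- it should not greatly amplify errors of the binary classifiers.

The SB method meets the first and third, and the method of Price et al. [1] meets the second and third. We show that, among Bayes covariant methods that treat labels symmetrically, reducing SB's worst-case sensitivity to splitting by even one percent forces error amplification of order $\log K$ (Theorem 1). Conversely, amplification of order $\log K$ suffices to reduce that sensitivity to any fixed positive level (Theorem 2). For exact insensitivity we obtain upper and lower bounds that determine, for bounded inputs, how the required precision of the binary classifiers scales with $K$ (Theorem 3).

## 2. Combining methods and Bayes covariance

Let $X$ be a finite set of classes. Let $r_{ij}=1-r_{ji}\in(0,1)$ be the probability assigned to class $i$ by the classifier for the pair $\{i,j\}$. We work with the skew-symmetric matrix of log-odds

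$$a_{ij}=\log(r_{ij}/r_{ji}),\qquad a_{ii}=0,$$

whose entries are the negatives of the coordinates $s_{ij}$ in [4]. Logarithms are natural unless a base is shown. We write $a_i$ for the $i$th row, $\|a\|=\max_{i,j}|a_{ij}|$, and $\operatorname{osc}f=\max f-\min f$ for a vector $f$.

A *combining method* $U$ assigns to every such matrix, on every finite set $X$, a vector $U(a)\in\mathbb R^X$. The predicted posterior is proportional to $\exp U(a)$, so outputs that differ by a constant are identified. The quantity $\operatorname{osc}(u-u')$ is the largest difference between the log-odds predicted by two outputs.

For $v\in\mathbb R^X$ and a surjection $\varphi:Y\to X$, put

$$a^v_{ij}=a_{ij}+v_i-v_j,\qquad a^\varphi_{yy'}=a_{\varphi(y)\varphi(y')}.$$

The method is *Bayes covariant* if $U(a^v)=U(a)+v$ for all $a$ and $v$. It is *symmetric* if $U(a^\varphi)=U(a)\circ\varphi$ whenever $\varphi$ is a bijection. Its *amplification* $L_K(U)\in[0,\infty]$ is the least $L$ such that

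$$\operatorname{osc}\big(U(a)-U(a')\big)\le L\,\|a-a'\|$$

for all $a,a'$ on a common set of at most $K$ classes.

The SB method is the least-squares fit of $u_i-u_j$ to $a_{ij}$, which is given by the row means:

$$U_0(a)_i=\frac1{|X|}\sum_k a_{ik}.\tag{1}$$

It is symmetric and Bayes covariant, and $L_K(U_0)\le2$.

Each class $k$ provides an indirect estimate $a_{ik}-a_{jk}$ of the log-odds of $i$ against $j$. Let $I_{ij}$ be the smallest closed interval containing all these estimates. Its length is

$$d(i,j)=\operatorname{osc}(a_i-a_j).$$

This is a pseudometric on $X$, and we call its diameter $\Delta(a)$ the *inconsistency* of $a$. It lies between $\max|a_{ij}+a_{jk}+a_{ki}|$ and twice that number. In particular, it vanishes exactly when the Bradley–Terry equations $a_{ij}=u_i-u_j$ have a solution. The definition gives

$$d_{a^v}=d_a,\qquad d_{a^\varphi}(y,y')=d_a(\varphi(y),\varphi(y')),\qquad |d_a-d_{a'}|\le4\|a-a'\|.\tag{2}$$

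## 3. Splitting of classes

A *split* consists of a surjection $\varphi:Y\to X$ and positive fractions $q_y$ that sum to one over each set $\varphi^{-1}(i)$. Subclass $y$ has the feature distribution of class $\varphi(y)$ and the fraction $q_y$ of its prior. The pairwise log-odds then become $(a^\varphi)^{\log q}$, and Bayes' theorem prescribes the output $U(a)\circ\varphi+\log q$.

We say that $U$ has *defect at most $\delta$* if, for every matrix and every split,

$$\operatorname{osc}\Big(U\big((a^\varphi)^{\log q}\big)-U(a)\circ\varphi-\log q\Big)\le\delta\,\Delta(a).$$

For a Bayes covariant method the fractions cancel, and the condition reads

$$\operatorname{osc}\big(U(a^\varphi)-U(a)\circ\varphi\big)\le\delta\,\Delta(a).\tag{3}$$

Every consistent matrix arises by splitting a single class. Hence a method with finite defect solves the Bradley–Terry equations whenever they are solvable.

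The SB method has defect at most 1. Indeed, by (1), both $U_0(a^\varphi)$ and $U_0(a)\circ\varphi$ assign to the pair $y,y'$ log-odds in the interval $I_{\varphi(y)\varphi(y')}$.

The effect of splitting is visible in the three-class example of [4, Eq. (36)], where $r_{12}=1/2$, $r_{13}=1-10^{-4}$ and $r_{23}=1-10^{-3}$. If the very improbable third class is split into $k$ parts, then (1) gives

$$\hat p_1/\hat p_2=(9999/999)^{k/(k+2)}.$$

The posterior of class 1 is about $0.68$ for $k=1$ and $0.86$ for $k=8$, and it tends to about $0.91$, although no evidence has been added.

## 4. A lower bound for Bayes covariant methods

For three classes, symmetry and covariance determine the output [4, Theorem 1]. For more classes they still determine it on matrices for which a rotation of the labels has the same effect as a change of priors. We exhibit two such matrices with very different outputs, one of which is almost a split of the other.

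For integers $n\ge2$ and $0\le t\le n$, define

$$\ell_n(t)=\log\frac{1+t}{1+n-t},\qquad \omega_n(t)=1+\frac{\ell_n(t)}{\log(1+n)}.$$

The function $\omega_n$ increases from 0 to 2 and satisfies

$$\omega_n(t)+\omega_n(n-t)=2.\tag{4}$$

Extend it to an odd function. Let $c^{(n)}$ be the matrix with entries $\omega_n(i-j)$ for $0\le i,j<n$.

**Lemma 1.** *We have $\Delta(c^{(n)})\le2$. If $U$ is symmetric and Bayes covariant and $\theta>0$, then $U(\theta c^{(n)})_i=2\theta i/n$ up to an additive constant.*

**Proof.** For $i>j$, the difference $\omega_n(i-k)-\omega_n(j-k)$ is nonnegative. It is clearly at most 2 unless $j<k<i$. In that case it equals $\omega_n(i-k)+\omega_n(k-j)$, which is at most 2 by monotonicity and (4). Thus $I_{ij}\subseteq[0,2]$.

Let $a=\theta c^{(n)}$ and $\sigma(i)=i+1\bmod n$. By (4), $a^\sigma=a^v$, where $v_{n-1}=-2\theta$ and all other coordinates of $v$ vanish. Therefore $u=U(a)$ satisfies $u\circ\sigma=u+v+\kappa$ for some constant $\kappa$. Summing the coordinates gives $\kappa=2\theta/n$, so $u_{i+1}-u_i=2\theta/n$ for $i<n-1$. □

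**Theorem 1.** *Let $0\le\delta<1$ and $K\ge20/(1-\delta)^2$. Every symmetric Bayes covariant method $U$ with defect at most $\delta$ satisfies*

$$L_K(U)\ \ge\ \frac{1-\delta}{3\log\frac4{1-\delta}}\,\log\frac K2 .$$

*The defect condition is needed only for splits with at most $K$ resulting classes.*

**Proof.** Put $\gamma=1-\delta$ and $b=\lceil4/\gamma\rceil-1$. Then $3\le b<4/\gamma$ and $b(b+1)\le K$. Set

$$m=\Big\lfloor\frac K{b(b+1)}\Big\rfloor,\qquad n=(b+1)m,\qquad N=bn,$$

so that $K/2\le N\le K$. Let $\varphi:\{0,\dots,N-1\}\to\{0,\dots,n-1\}$ be the nondecreasing map that takes each of the first $m$ values $b^2$ times and each of the other $bm$ values once. Write $a=c^{(n)}$ and $a'=c^{(N)}$. We claim that

$$\|a'-a^\varphi\|\le\frac{3\log b}{\log(1+N)}.\tag{5}$$

Take $y>y'$, and put $t'=y-y'$ and $t=\varphi(y)-\varphi(y')$. The size of any set lies between the size of its image under $\varphi$ and $b^2$ times that size. Applying this to $\{y',\dots,y\}$, and then to $\{0,\dots,y'\}$ and $\{y,\dots,N-1\}$, we obtain

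$$1\le\frac{1+t'}{1+t}\le b^2,\qquad 1\le\frac{1+N-t'}{1+n-t}\le b^2.$$

Hence $|\ell_N(t')-\ell_n(t)|\le2\log b$. Since $|\ell_n(t)|\le\log(1+n)$, it follows that

$$|\omega_N(t')-\omega_n(t)|\le\frac{2\log b+\log(1+N)-\log(1+n)}{\log(1+N)}.$$

This gives (5), because $1+N\le b(1+n)$.

Now compare the outputs at the classes $0$ and $b^2m$, whose images are $0$ and $m$. By Lemma 1,

$$\operatorname{osc}\big(U(a')-U(a)\circ\varphi\big)\ge\frac{2b^2m}N-\frac{2m}n=2-\frac4{b+1}\ge2-\gamma.\tag{6}$$

On the other hand, (3) and Lemma 1 give $\operatorname{osc}(U(a^\varphi)-U(a)\circ\varphi)\le2\delta=2-2\gamma$. Therefore $\operatorname{osc}(U(a')-U(a^\varphi))\ge\gamma$. Together with (5), this proves the theorem. □

In particular, the defect of SB is exactly 1, and no symmetric Bayes covariant method with amplification $o(\log K)$ has a smaller defect.

## 5. Bayes covariant methods with small defect

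The SB method is sensitive to splitting because (1) gives every label the same weight. We will instead choose weights by means of an entropy that cannot distinguish copies of a class. The weights may differ from row to row. We then iterate, and show that the iteration forgets its starting point at a rate independent of $K$.

Fix $a$, and let $B(k,\tau)=\{j:d(k,j)\le\tau\}$. For a probability vector $\mu$ on $X$, define

$$h_\tau(\mu)=\inf_\nu\sum_k\mu_k\log\frac1{\nu(B(k,\tau))},\qquad H(\mu)=\int_0^\infty h_\tau(\mu)\,d\tau,$$

where $\nu$ ranges over strictly positive probability vectors. The quantity $h_\tau$ is a covering entropy of the kind introduced by Körner [6]. Integration over scales is borrowed from the theory of majorizing measures of Fernique and Talagrand [7].

Taking $\nu$ uniform shows that $0\le h_\tau\le\log|X|$. As a function of $\tau$, $h_\tau$ has finitely many steps and vanishes for $\tau\ge\Delta(a)$. As a function of $\mu$, it is an infimum of linear functions. Thus $H$ is concave and upper semicontinuous. With $\beta=2^{29}$, we may therefore define

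$$F(f)=\max_\mu\big(\langle f,\mu\rangle+\beta H(\mu)\big),\qquad (Tz)_i=F(a_i+z).$$

We add the subscript $a$ when the matrix varies. Our methods are

$$U_n(a)=T_a^{\,n}\,U_0(a),\qquad n=0,1,2,\dots\tag{7}$$

The definition of $F$ implies

$$\min(f-f')\le F(f)-F(f')\le\max(f-f').\tag{8}$$

In particular, $F$ and $T$ commute with the addition of constants.

**Lemma 2.** *For every vector $v$ and surjection $\varphi$,*

$$T_{a^v}(z+v)=T_az+v,\qquad T_{a^\varphi}(z\circ\varphi)=(T_az)\circ\varphi.\tag{9}$$

*If $|X|\le K$ and $K\ge2$, then*

$$\operatorname{osc}(T_az-T_{a'}z')\le\operatorname{osc}(z-z')+9\beta\,\|a-a'\|\log K.\tag{10}$$

**Proof.** The first identity holds because $d_{a^v}=d_a$ and the vector $a^v_i+z+v$ equals $a_i+z$ plus the constant $v_i$.

By (2), the balls of $a^\varphi$ are the preimages of the balls of $a$. The push-forward $\varphi_*$ maps probability vectors onto probability vectors, and strictly positive ones onto strictly positive ones. Hence $H_{a^\varphi}(\mu)=H_a(\varphi_*\mu)$ and $F_{a^\varphi}(f\circ\varphi)=F_a(f)$. This gives the second identity.

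Let $\varepsilon=\|a-a'\|$. By (2), $B_a(k,\tau)\subseteq B_{a'}(k,\tau+4\varepsilon)$, so $h_{a',\tau+4\varepsilon}\le h_{a,\tau}$. The radii below $4\varepsilon$ contribute at most $4\varepsilon\log K$ to $H_{a'}$. Integrating, and then exchanging $a$ and $a'$, we get $|H_a-H_{a'}|\le4\varepsilon\log K$. Consequently

$$\operatorname{osc}(T_az-T_{a'}z)\le2(\varepsilon+4\beta\varepsilon\log K)\le9\beta\varepsilon\log K.$$

Finally, $\operatorname{osc}(T_{a'}z-T_{a'}z')\le\operatorname{osc}(z-z')$ by (8). □

The next lemma says that similar rows choose similar weights, with no dependence on the number of classes. For a vector $g$, let $[g]$ be the least constant such that $|g_i-g_j|\le[g]\,d(i,j)^{1/6}$ for all $i,j$, and put $[g]=\infty$ if there is none.

**Lemma 3.** *Let $\mu$ and $\mu'$ attain the maxima defining $F(f)$ and $F(f')$, and suppose that $\operatorname{osc}(f-f')\le\rho$. If $[g]\le1$, then*

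$$|\langle g,\mu-\mu'\rangle|\le\tfrac12\rho^{1/6}.$$

**Proof.** We may assume $\rho>0$, since the case $\rho=0$ follows by taking a limit. Put $s=\rho/(2\beta)$ and $\bar\mu=(\mu+\mu')/2$. Compare each maximizer with $\bar\mu$ and add the two inequalities. The result is

$$2H(\bar\mu)-H(\mu)-H(\mu')\le\frac{\langle f-f',\mu-\mu'\rangle}{2\beta}\le s.\tag{11}$$

For $A\subseteq X$, let $A^\tau=\bigcup_{k\in A}B(k,\tau)$, and define

$$P(\tau)=\max_A\big(\mu(A)-\mu'(A^{2\tau})\big).$$

This function is nonnegative and nonincreasing. We claim that

$$2h_\tau(\bar\mu)-h_\tau(\mu)-h_\tau(\mu')\ge P(\tau)^2.\tag{12}$$

Let $A$ attain $P(\tau)$, let $\nu$ be a strictly positive probability vector, and let $\theta\ge0$. Define probability vectors

$$\nu^\pm_j=\nu_j\exp\big(\pm\theta\,\mathbf 1_{A^\tau}(j)\big)/Z^\pm .$$

With $p=\nu(A^\tau)$, the normalizing constants satisfy

$$Z^+Z^-=1+2p(1-p)(\cosh\theta-1)\le\cosh^2(\theta/2)\le e^{\theta^2/4}.$$

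The ball $B=B(k,\tau)$ lies inside $A^\tau$ if $k\in A$, and it misses $A^\tau$ if $k\notin A^{2\tau}$. Thus, for every $k$,

$$\nu^+(B)\ge\frac{\nu(B)\,e^{\theta\mathbf 1_A(k)}}{Z^+},\qquad \nu^-(B)\ge\frac{\nu(B)\,e^{-\theta\mathbf 1_{A^{2\tau}}(k)}}{Z^-}.$$

Using $\nu^+$ for $\mu$ and $\nu^-$ for $\mu'$, we obtain

$$h_\tau(\mu)+h_\tau(\mu')\le2\sum_k\bar\mu_k\log\frac1{\nu(B(k,\tau))}-\theta P(\tau)+\frac{\theta^2}4 .$$

Taking $\theta=2P(\tau)$ and the infimum over $\nu$ proves (12).

By (11), (12) and the monotonicity of $P$, we have $\tau P(\tau)^2\le s$ for every $\tau>0$. Now let $w:X\to[0,M]$ be $\lambda$-Lipschitz with respect to $d$. Since $\{w>x\}^{2\tau}\subseteq\{w+2\lambda\tau>x\}$,

$$\mu(w>x)\le\mu'(w+2\lambda\tau>x)+\sqrt{s/\tau}.$$

Integration over $0\le x\le M$ yields

$$\langle w,\mu-\mu'\rangle\le2\lambda\tau+M\sqrt{s/\tau}.\tag{13}$$

It remains to decompose $g$ into Lipschitz pieces, which we do by the usual infimal convolution. For $n\ge0$ put

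$$\lambda_n=(64^ns)^{-5/6},\qquad g^{(n)}_i=\min_j\big(g_j+\lambda_nd(i,j)\big).$$

The vector $g^{(n)}$ is $\lambda_n$-Lipschitz, and it decreases to the constant $\min g$ as $n\to\infty$. The inequality $x^{1/6}-R^{-5/6}x\le R^{1/6}$ holds for all $x\ge0$ and $R>0$, as one sees by treating $x\le R$ and $x\ge R$ separately. Hence

$$0\le g-g^{(n)}\le2^ns^{1/6}.$$

So $w_n=g^{(n)}-g^{(n+1)}$ is $2\lambda_n$-Lipschitz and takes values in $[0,2^{n+1}s^{1/6}]$. By (13) with $\tau=16^ns$,

$$\langle w_n,\mu-\mu'\rangle\le4\cdot2^{-n}s^{1/6}+2\cdot2^{-n}s^{1/6}.$$

Since $g=\min g+(g-g^{(0)})+\sum_{n\ge0}w_n$, we conclude that

$$\langle g,\mu-\mu'\rangle\le(1+12)\,s^{1/6}=\tfrac{13}{32}\rho^{1/6}.$$

The same bound applies to $-g$. □

Let $\mathcal Z_a$ be the set of vectors $z$ with $z_i-z_j\in I_{ij}$ for all $i,j$. It contains $U_0(a)$, and by (8) it contains every vector of the form $T_az$.

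**Lemma 4.** *For $z,z'\in\mathcal Z_a$ and $n\ge0$,*

$$\operatorname{osc}(T^nz-T^nz')\le2^{-n}\Delta(a).$$

**Proof.** First take any $z,z'$ for which $g=z'-z$ has $[g]<\infty$. Each function $\psi_i(t)=F(a_i+z+tg)$ is convex and Lipschitz. Wherever it is differentiable, its derivative is $\langle g,\mu\rangle$ for any maximizer $\mu$ at that value of $t$. The arguments of $F$ in $\psi_i$ and $\psi_j$ differ by a vector of oscillation $d(i,j)$. Lemma 3 therefore gives

$$|\psi_i'(t)-\psi_j'(t)|\le\tfrac12[g]\,d(i,j)^{1/6}$$

for almost every $t$. Integrating over $[0,1]$, we obtain $[Tz'-Tz]\le\frac12[z'-z]$.

If $z,z'\in\mathcal Z_a$, then $|g_i-g_j|\le d(i,j)$, so $[g]\le\Delta(a)^{5/6}$. Thus $[T^nz'-T^nz]\le2^{-n}\Delta(a)^{5/6}$. The lemma follows because all distances are at most $\Delta(a)$. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. For each $0<\delta<1$, there is a symmetric Bayes covariant method $U$ with defect at most $\delta$ such that, for all $K\ge2$,*

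$$L_K(U)\le2+C\log(1/\delta)\log K.$$

**Proof.** By (9), each method $U_n$ in (7) is symmetric and Bayes covariant. By (10),

$$L_K(U_n)\le2+9\beta n\log K.\tag{14}$$

For a surjection $\varphi$, (7) and (9) give

$$U_n(a^\varphi)=T_{a^\varphi}^{\,n}\,U_0(a^\varphi),\qquad U_n(a)\circ\varphi=T_{a^\varphi}^{\,n}\big(U_0(a)\circ\varphi\big).$$

Both starting vectors lie in $\mathcal Z_{a^\varphi}$, and $\Delta(a^\varphi)=\Delta(a)$. By Lemma 4, $U_n$ has defect at most $2^{-n}$.

If $\delta\le1/2$, take $U=U_n$ with $n=\lceil\log_2(1/\delta)\rceil\le2\log_2(1/\delta)$.

If $\delta>1/2$, take $U=(1-t)U_0+tU_1$ with $t=2(1-\delta)\le2\log(1/\delta)$. This method is symmetric and Bayes covariant. Its defect is at most $1-t/2=\delta$, and its amplification is at most $2+9\beta t\log K$. □

Letting $n$ tend to infinity removes the defect altogether.

**Theorem 3.**

*(a) There are a symmetric Bayes covariant method $U_\infty$ with defect 0 and an absolute constant $C$ such that the following holds. If $a,a'$ have at most $K$ classes, where $K\ge2$, and $\|a-a'\|\le\varepsilon$ with $\varepsilon>0$, then*

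$$\operatorname{osc}\big(U_\infty(a)-U_\infty(a')\big)\le C\,\varepsilon\log K\cdot\log\Big(2+\frac{\Delta(a)}{\varepsilon\log K}\Big).$$

*(b) Let $U$ be any symmetric Bayes covariant method with defect 0. For all $K\ge20$ and $D,\varepsilon>0$, there are $a,a'$ on at most $K$ classes with $\|a\|,\|a'\|\le D$ and $\|a-a'\|\le\varepsilon$ such that*

$$\operatorname{osc}\big(U(a)-U(a')\big)\ge\min\Big\{\frac D2,\ \frac\varepsilon7\log\frac K2\Big\}.$$

**Proof.** (a) For $n'\ge n$, we have $U_{n'}(a)=T^nU_{n'-n}(a)$ with $U_{n'-n}(a)\in\mathcal Z_a$. Lemma 4 gives $\operatorname{osc}(U_{n'}(a)-U_n(a))\le2^{-n}\Delta(a)$. So $U_n(a)$ converges, modulo constants, to a vector $U_\infty(a)$ with

$$\operatorname{osc}\big(U_\infty(a)-U_n(a)\big)\le2^{-n}\Delta(a).$$

Symmetry and covariance pass to the limit, and the limit has defect 0. Put $x=\varepsilon\log K$. By (14) and $\Delta(a')\le\Delta(a)+4\varepsilon$,

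$$\operatorname{osc}\big(U_\infty(a)-U_\infty(a')\big)\le2\varepsilon+9\beta nx+2^{-n}\big(2\Delta(a)+4\varepsilon\big).$$

Choosing $n=\lceil\log_2(2+\Delta(a)/x)\rceil$ gives the bound.

(b) Use the construction in Theorem 1 with $\delta=0$, so that $b=3$, and multiply the matrices by $D/2$. By (5), (6) and Lemma 1, we obtain two matrices on $N\le K$ classes, of norm at most $D$, whose outputs differ by at least $D/2$ in oscillation. Their distance is at most

$$\varepsilon_0=\frac{3D\log3}{2\log(K/2)}.$$

If $\varepsilon\ge\varepsilon_0$, we are done. Otherwise, divide the segment between them into $\lceil\varepsilon_0/\varepsilon\rceil\le2\varepsilon_0/\varepsilon$ equal parts. Across one of these parts, the output changes by at least

$$\frac{D\varepsilon}{4\varepsilon_0}=\frac{\varepsilon\log(K/2)}{6\log3}\ge\frac\varepsilon7\log\frac K2.\qquad\square$$

## 6. Comparison with earlier methods

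Bayes covariance is essential in Theorem 1. In our coordinates, the PKPD method of Price et al. [1] is

$$U(a)_i=-\log\sum_je^{-a_{ij}}.$$

It is symmetric and has amplification at most 2. After a split, the sum for subclass $y$ equals $q_y^{-1}\sum_je^{-a_{\varphi(y)j}}$, so its defect is 0. It is not Bayes covariant [4, Theorem 3]. Table 1 summarizes the situation.

**Table 1.** Symmetric combining methods on at most $K$ classes.

| Method | Bayes covariant | Defect | Amplification |
|---|---|---|---|
| PKPD [1] | no | $0$ | at most $2$ |
| SB [4] | yes | $1$ | at most $2$ |
| Best possible for fixed $0<\delta<1$ | yes | at most $\delta$ | $\Theta(\log K)$ |

Sensitivity to duplicated alternatives has a long history. Belton and Gear [8] raised it against the analytic hierarchy process, and Tideman [9] formulated independence of clones for voting rules. Nash averaging [10] ignores exact duplicates in pairwise evaluation, but it is not designed to commute with priors. The instability of clone-invariant game-theoretic ratings under sampling noise is studied in [11]. The set of minimax fits of $u_i-u_j$ to $a_{ij}$ [12] respects both duplication and reweighting, but it may contain many vectors, and so it does not by itself define a stable method.

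The closest recent work concerns approximate clones. Procaccia, Schiffer and Zhang [13] make a regularized Bradley–Terry estimator robust to them by using Voronoi weights in a given feature space. Berriaud and Wattenhofer [14] construct clone-robust weights in Euclidean spaces, and [15] treats arbitrary metric spaces. Our construction shares their idea that similar alternatives should share weight. In those works the geometry is supplied from outside. Here it comes from the noisy pairwise outputs, and Theorem 1 applies whether or not a method is built from weights. We know of no published bound of the kind in Theorems 1–3.

Three further ingredients have classical antecedents. The triangle sums of $c^{(n)}$ are a logarithmically smoothed version of the orientation cocycle on the circle, which represents the bounded Euler class [16]. If $\beta H$ is replaced by Shannon entropy, the iteration (7) becomes the power method for Saaty's eigenvector [17]. Lemma 4 is a transport contraction argument in the manner of Dobrushin and Ollivier [18].

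## 7. Practical considerations

For a Bayes covariant method, errors in log-odds cannot be dismissed as affecting only improbable classes. Suppose two outputs differ by $\eta$ in the log-odds of some pair. Choose priors that concentrate almost all posterior mass on this pair and move the two log-odds to $\pm\eta/2$. The distance between the inputs is unchanged, while the posterior of either class now differs by almost $\tanh(\eta/4)$. The lower bounds therefore describe real changes in predictions under suitable priors.

Theorem 3 also identifies the precision required of the binary classifiers. Suppose their log-odds are bounded by a fixed $D$, so that $\Delta\le4D$, and let their error $\varepsilon$ depend on $K$. As $K\to\infty$, the worst-case output error of $U_\infty$ tends to zero if $\varepsilon\log K\to0$. If that condition fails, no symmetric Bayes covariant method with defect 0 has this property.

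Computing $U_n$ takes $nK$ concave maximizations over the probability simplex, which is much more work than (1). The constant $\beta$ is very large, and we have not optimized it. The construction establishes the optimal order of growth and is not intended for use as it stands. All our bounds concern the worst case, and errors of a particular statistical form may be amplified less.

## 8. Conclusion

Among symmetric Bayes covariant methods with amplification $o(\log K)$, the method of Šuch and Barreda has the least possible splitting defect. For every fixed defect bound strictly between 0 and 1, the least amplification is $\Theta(\log K)$. Defect 0 is also attainable, and on bounded inputs the precision it requires for a fixed small output error is of order $1/\log K$. We have not determined whether defect 0 is compatible with amplification $O(\log K)$, that is, whether some method satisfies Theorem 3(a) without the last logarithmic factor.
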